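# THE COST MATRICES WITH AN EXACT p-MEDIAN RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix of finite assignment costs and an integer $p\ge 2$, we determine when the standard linear relaxation of the $p$-median problem has an integral optimum for every vector of opening costs. There are two obstructions, both formed by the clients' sets of nearest facilities. One is a claw that avoids at least $p-2$ facilities. The other is an odd cycle of length $2m+1<2p$ that avoids at least $p-m$ facilities. This gives a polynomial test of exactness for any fixed $p$, and a polynomial test of exactness for all $p$ simultaneously. We also bound the integrality gap of claw-free matrices. Finally, for $2\le p\le n-2$, we show that $n$ sites in a Euclidean space give an exact relaxation for all clients and all opening costs if and only if they lie on a line or a circle.

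*Key words and phrases.* $p$-median problem, linear relaxation, odd cycles, balanced matrices.

## 1. Introduction

Let $F$ be a set of $n$ facilities and $J$ a finite set of clients. Opening facility $i$ costs $f(i)$, and assigning client $j$ to it costs $d(i,j)$. All costs are real numbers. The *$p$-median problem* asks for $p$ open facilities and an assignment of the clients to them, of minimum total cost. Its standard relaxation minimizes $\sum f(i)y(i)+\sum d(i,j)x(i,j)$ subject to

$$
\begin{aligned}
&(1)\qquad \textstyle\sum_{i\in F}y(i)=p,\\
&(2)\qquad \textstyle\sum_{i\in F}x(i,j)=1 &&\forall j\in J,\\
&(3)\qquad 0\le x(i,j)\le y(i) &&\forall i\in F,\ j\in J,\\
&(4)\qquad 0\le y(i)\le 1 &&\forall i\in F.
\end{aligned}
$$

We call the matrix $d$ *$p$-exact* if this linear program has an integral optimal solution for every $f$.

The frequent integrality of this relaxation has long been observed [15], and it has been studied in two ways. The first restricts the graph of allowed assignments and lets the costs be arbitrary. Baïou and Barahona [1] described the $p$-median polytope of restricted $Y$-graphs and of bidirected paths. They later characterized the directed graphs whose relaxation is integral for all $p$ [2]; see also [3]. These graphs are very sparse, so the results do not cover a general distance matrix, in which every assignment is allowed.

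The second way uses the structure of the costs. De Vries, Posner and Vohra [11] study distances in trees. Peters and Lackner [14] treat preferences that are single-peaked on a circle, using matrices with circular ones. To our knowledge, no necessary and sufficient condition was known for an arbitrary given matrix. We give one for every value of $p$.

A *ball* is a nonempty proper subset of $F$ of the form $\{i: d(i,j)\le r\}$, where $j\in J$ and $r\in\mathbb R$. We denote the family of balls by $\mathcal B$. Two configurations will be important.

- A *claw* consists of four distinct facilities $c,a_1,a_2,a_3$ and three balls $B_1,B_2,B_3$ with $B_k\cap\{c,a_1,a_2,a_3\}=\{c,a_k\}$. Its *center* is $c$.
- An *odd cycle* of length $2m+1\ge3$ consists of distinct facilities $v_1,\dots,v_{2m+1}$ and balls $B_1,\dots,B_{2m+1}$ with $B_k\cap\{v_1,\dots,v_{2m+1}\}=\{v_k,v_{k+1}\}$, where $v_{2m+2}=v_1$.

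The same definitions apply to any family of sets. A family with no odd cycle is called *balanced*. When equation (1) is absent, the reduction of [10] and the theory of balanced matrices [5, 12] give the following classical result. Kolen [13] used this approach for trees.

**Theorem 1.** *If $\mathcal B$ is balanced, then the linear program with constraints (2)–(4) has an integral optimal solution for every $f$.*

Equation (1) changes the situation in both directions: claws can now produce fractional optima, while some odd cycles no longer do. Say that a facility is *outside* a claw or an odd cycle if it belongs to none of its balls. For $p\ge 2$, a *$p$-obstruction* is

- a claw with at least $p-2$ facilities outside it, or
- an odd cycle of length $2m+1<2p$ with at least $p-m$ facilities outside it.

Our main result is the following.

**Theorem 2.** *Let $d$ be any matrix of finite costs and let $2\le p\le n$. Then $d$ is $p$-exact if and only if it has no $p$-obstruction.*

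Thus exactness depends only on how each client ranks the facilities. It follows that $d$ is $p$-exact for all $p$ if and only if it has no claw and, for each facility, the balls avoiding it form a balanced family. This can be tested in polynomial time. A single value of $p$ can be tested in polynomial time when $p$ is fixed. We do not have a polynomial test for a single $p$ that is part of the input.

Claws play a similar role when a cardinality equation is added to the stable set polytope [7], and so do the forks of [3] in facility location. Classes of matrices between the totally unimodular and the balanced ones were characterized in [9], but those classes exclude all odd cycles. Our proof borrows from Berge [5] the method of improving a collection of sets by recoloring two of them at a time.

Section 2 restates the relaxation in terms of balls, and Section 3 proves Theorem 2. Section 4 bounds the integrality gap when there is no claw. Section 5 treats networks and Euclidean distances.

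## 2. Polyhedral preliminaries

We write $y(B)=\sum_{i\in B}y(i)$ and $t^+=\max\{t,0\}$. A *$p$-set* is a subset of $F$ of size $p$, and $\chi^S$ is the incidence vector of $S$. Let
$$H_p=\{y\in[0,1]^F: y(F)=p\}.$$

We recall the reduction of [10]. Let $r_1<\dots<r_t$ be the distinct costs of a client $j$, and let $B_s=\{i:d(i,j)\le r_s\}$. For fixed $y\in H_p$, the cheapest assignment of $j$ uses the facilities in order of increasing cost. Its value is
$$r_1+\sum_{s<t}(r_{s+1}-r_s)\,(1-y(B_s))^+ .$$
Adding over the clients, we see that up to an additive constant the relaxation is

$$
(5)\qquad \min_{y\in H_p}\ f\cdot y+\varphi(y),\qquad\text{where }\ \varphi(y)=\sum_{B\in\mathcal B}w(B)\,(1-y(B))^+ .
$$

Here $w(B)>0$ for every ball, and the sum of the weights is
$$\Delta=\sum_{j\in J}\Big(\max_i d(i,j)-\min_i d(i,j)\Big).$$
If $y$ is integral, the assignment can be chosen integral. Since $\varphi$ is affine on $H_1$, every matrix is $1$-exact.

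A ball $B$ is *tight* for $y$ if $y(B)=1$. A point $y\in H_p$ is *basic* if it is the only vector that satisfies (1), agrees with $y$ on the integral coordinates of $y$, and has sum $1$ on each ball that is tight for $y$. Basic points are rational.

**Lemma 3.** *For every $f$, problem (5) has a basic optimal solution.*

*Proof.* The hyperplanes $y(B)=1$ cut $H_p$ into polytopes, and the objective is affine on each of them. So the minimum is attained at an extreme point of one of these polytopes, and such a point is basic. ∎

If $S$ is a random $p$-set with $\mathbb E\chi^S=y$, then $S$ meets $B$ with probability at most $\min\{1,y(B)\}$. We call $S$ a *rounding* of $y$ if equality holds for every ball. A rounding meets each tight ball in exactly one element, with probability one.

**Lemma 4.** *If $d$ is $p$-exact, then every $y\in H_p$ has a rounding.*

*Proof.* Consider the polyhedron $\{(y,t):y\in H_p,\ t\ge\varphi(y)\}$. Each of its extreme points is the unique minimizer of $f\cdot y+t$ for some $f$. By exactness, each has the form $(\chi^S,\varphi(\chi^S))$.

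The point $(y,\varphi(y))$ is a convex combination of extreme points plus a nonnegative multiple of $(0,1)$. Hence there is a random $p$-set $S$ with mean $y$ such that
$$\sum_B w(B)\Pr[S\cap B=\emptyset]\le\sum_B w(B)(1-y(B))^+ .$$
The reverse inequality holds term by term. As the weights are positive, equality holds for every ball. ∎

**Lemma 5.** *Every rational $y\in H_p$ is the average of the incidence vectors of some $p$-sets $S_1,\dots,S_q$.*

*Proof.* Choose $q$ with $qy$ integral. Make a list in which each facility $i$ occupies $qy(i)\le q$ consecutive places, and deal its $pq$ entries cyclically into $q$ sets. ∎

## 3. Characterization of the p-exact matrices

We start with the necessity of the condition.

**Lemma 6.** *If $d$ has a $p$-obstruction, then it is not $p$-exact.*

*Proof.* By Lemma 4 it suffices to find a point of $H_p$ with no rounding.

For a claw, let $y=\frac12$ on $c,a_1,a_2,a_3$, let $y=1$ on $p-2$ outside facilities, and let $y=0$ elsewhere. The three balls are tight, so a rounding contains exactly one of $c$ and $a_k$, for each $k$. It therefore contains one or three of these four facilities. But its size is $p$, so it must contain two of them.

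For an odd cycle of length $2m+1$, let $y=\frac12$ on its facilities and on one outside facility. Let $y=1$ on $p-m-1$ further outside facilities, and $y=0$ elsewhere. A rounding would contain exactly one of $v_k$ and $v_{k+1}$ for every $k$, which is impossible on an odd cycle. ∎

The converse rests on two coloring lemmas. Let $\mathcal E$ be a family of subsets of a finite set $U$. A coloring of $U$ in red and blue is *proper* if every member of $\mathcal E$ contains both colors.

**Lemma 7.** *Suppose that $\mathcal E$ has no claw, that all its members have at least two elements, and that its two-element members form a bipartite graph. Then $\mathcal E$ has a proper coloring.*

*Proof.* Let $\mathcal E$ be a counterexample with as few members as possible. Then no member contains another. Moreover, for each $E\in\mathcal E$ there is a coloring in which $E$ is the only monochromatic member. Call it an *$E$-coloring*.

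*Claim 1. If an element $x\in E$ is recolored in an $E$-coloring, the result is an $E'$-coloring for some member $E'$ with $E\cap E'=\{x\}$. Any other member containing $x$ is a subset of $E\cup E'$, and it meets both $E\setminus\{x\}$ and $E'\setminus\{x\}$.*

After the change $E$ has both colors, so some other member $E'$ is monochromatic. It contains $x$, and the colors show that $E\cap E'=\{x\}$. Let $G$ be a third member containing $x$. Both $E\setminus G$ and $E'\setminus G$ are nonempty. If $G$ had an element outside $E\cup E'$, we would obtain a claw with center $x$. Thus $G\subseteq E\cup E'$. Since $G$ is contained in neither set, it meets both $E\setminus\{x\}$ and $E'\setminus\{x\}$. So it has both colors, and the claim follows.

*Claim 2. No element belongs to three members.*

Suppose that $x$ does. Take $E_0\ni x$ and an $E_0$-coloring in which $E_0$ is red. We apply Claim 1 three times.

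- Recolor $x$, obtaining a blue member $E_1$. Let $G$ be a third member containing $x$. Choose $u\in G\cap E_0$ and $v\in G\cap E_1$, both different from $x$. Then $u$ is red and $v$ is blue.
- Recolor $v$, obtaining a red member $E_2$. As $x$ is blue, $G\ne E_2$, and so $G\subseteq E_1\cup E_2$. Since $u\notin E_1$, we have $u\in E_2$.
- Recolor $u$, obtaining a blue member $E_3$. As $v$ is red, $G\neq E_3$, and so $G\subseteq E_2\cup E_3$. Since $x\notin E_2$, we have $x\in E_3$.

In the last coloring $E_3$ is blue, hence $E_0\cap E_3=\{x,u\}\subseteq G$ and $v\notin E_3$. Also $v\notin E_0$. Choose $a\in E_0\setminus G$ and $b\in E_3\setminus G$. Then $E_0$, $G$ and $E_3$ meet $\{x,a,v,b\}$ in $\{x,a\}$, $\{x,v\}$ and $\{x,b\}$. This is a claw, and Claim 2 is proved.

By the two claims, each element of $\bigcup\mathcal E$ lies in exactly two members, and it is their only common element. Form a graph whose nodes are the members and whose edges are these elements. Its degrees are at least two, and it is connected by minimality. It is not an odd cycle, since then the members would be two-element sets forming an odd cycle.

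A connected graph that is not an odd cycle has a 2-coloring of its edges with both colors at every node of degree at least two [6, Lemma 6.1.1]. This gives a proper coloring of $\mathcal E$, a contradiction. ∎

**Lemma 8.** *Suppose that $\mathcal E$ has no claw and has a proper coloring. If $|U|$ is even, then there is a proper coloring whose two classes have the same size.*

*Proof.* Let $A$ and $C$ be the classes of a proper coloring, with $|A|>|C|$. It suffices to find a proper coloring with classes of sizes $|A|-1$ and $|C|+1$.

We maintain a collection of *blocks* $(A_k,C_k)$ with the following properties:

- the sets $A_k$ partition $A$, and the sets $C_k$ are disjoint subsets of $C$;
- $|A_k|=|C_k|+1$;
- every member that meets $C_k$ also meets $A_k$.

Initially the blocks are $(\{a\},\emptyset)$ for $a\in A$. An element of $C$ is *free* if it lies in no $C_k$. The number of blocks exceeds the number of free elements by $|A|-|C|>0$.

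Suppose that for every block there is a member $E_k$ with

$$(6)\qquad E_k\cap A\subseteq A_k,\qquad E_k\cap C_k=\emptyset .$$

For $l\ne k$, the set $E_k$ misses $A_l$ and therefore misses $C_l$. Since $E_k$ meets $C$, it contains a free element. So for two different blocks, the members $E_k$ and $E_l$ contain the same free element $c$.

Every member $E$ containing $c$ meets $A_k\cup A_l$. Otherwise, one element from each of $E\cap A$, $E_k\cap A$ and $E_l\cap A$ would complete a claw with center $c$. Hence we may replace the two blocks by $(A_k\cup A_l,\ C_k\cup C_l\cup\{c\})$.

Each step reduces the number of blocks, so eventually some block $(A_k,C_k)$ has no member satisfying (6). Then $(A\setminus A_k)\cup C_k$ meets every member. So does $(C\setminus C_k)\cup A_k$, by the third property of blocks. These two sets are the required classes. ∎

We now apply these lemmas to a pair of solutions. Let $S$ and $T$ be $p$-sets, let $U=S\triangle T$, and let $\mathcal A\subseteq\mathcal B$. A ball $B\in\mathcal A$ is *active* if it misses $S\cap T$ and its *trace* $B\cap U$ has at least two elements. Let $\Gamma$ be the graph on $U$ whose edges are the two-element traces of active balls.

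**Lemma 9.** *Suppose that $\mathcal A$ has no claw whose four facilities lie in $S\cup T$.*

*(a) The odd cycles of $\Gamma$ are node-disjoint, and each gives a $p$-obstruction of the same length.*

*(b) Select one edge in each odd cycle of $\Gamma$. There are $p$-sets $S',T'$ with $\chi^{S'}+\chi^{T'}=\chi^S+\chi^T$ such that every active ball whose trace is not selected meets both $S'$ and $T'$. Every inactive ball of $\mathcal A$ meets as many of $S',T'$ as of $S,T$.*

*Proof.* A node of degree at least three in $\Gamma$ would give a claw, so the cycles of $\Gamma$ are disjoint. Write $|U|=2u$, so that $|S\cap T|=p-u$.

Consider a cycle of $\Gamma$ of length $2m+1$, and choose an active ball for each of its edges. We have $m+1\le u\le p$, so $2m+1<2p$. The chosen balls miss $S\cap T$ and all elements of $U$ that are not on the cycle. The number of outside facilities is thus at least
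$$(p-u)+(2u-2m-1)\ge p-m .$$
This proves (a).

For (b), apply Lemmas 7 and 8 to the traces of active balls that are not selected. We obtain a proper coloring of $U$ with two classes of size $u$. Add $S\cap T$ to each class to get $S'$ and $T'$. An inactive ball either meets $S\cap T$ or has at most one element in $S\cup T$, which gives the last assertion. ∎

Theorem 2 allows claws with few outside facilities, so Lemma 9 cannot be applied to all of $\mathcal B$. We apply it to the tight balls of a basic point.

*Proof of Theorem 2.* By Lemma 6, only sufficiency remains. Assume that there is no $p$-obstruction. By Lemma 3 it is enough to show that every basic point $y$ is integral. Let $\mathcal A$ be the family of balls that are tight for $y$.

Suppose that $B_1,B_2,B_3\in\mathcal A$ form a claw whose center $c$ has $y(c)>0$. Then
$$y(B_1\cup B_2\cup B_3)\le 3-2y(c)<3 .$$
So the values of $y$ on the outside facilities add up to more than $p-3$. Each value is at most one, hence there are at least $p-2$ outside facilities. This is a $p$-obstruction. Consequently $\mathcal A$ has no claw on the support of $y$.

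By Lemma 5 there are $p$-sets $S_1,\dots,S_q$ with average $y$. Keeping $q$ fixed, choose them to maximize the number of pairs $(B,k)$ with $B\in\mathcal A$ and $B\cap S_k\ne\emptyset$. For each $B\in\mathcal A$ we have

$$(7)\qquad \sum_{k=1}^q|B\cap S_k|=q .$$

Suppose that some $B\in\mathcal A$ misses $S_k$. By (7), it has at least two elements in some $S_l$. Both sets lie in the support of $y$, so Lemma 9 applies to them, and $B$ is active. By part (a), the graph $\Gamma$ has no odd cycle. Replace $S_k$ and $S_l$ by the sets given in part (b). Now $B$ meets both sets, and no ball of $\mathcal A$ meets fewer of them than before. This contradicts our choice.

Hence every $S_k$ meets every tight ball, and by (7) it does so exactly once. Also $\chi^{S_k}$ satisfies (1) and agrees with $y$ on the integral coordinates of $y$. Since $y$ is basic, $y=\chi^{S_k}$. ∎

**Corollary 10.** *The matrix $d$ is $p$-exact for all $p$ if and only if it has no claw and, for every facility $z$, the balls not containing $z$ form a balanced family. For rational $d$ this can be decided in polynomial time, and so can $p$-exactness for any fixed $p$.*

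*Proof.* Every claw is a $2$-obstruction, and an odd cycle of length $2m+1$ with an outside facility is an $(m+1)$-obstruction. Conversely, every $p$-obstruction is a claw or an odd cycle with an outside facility. This proves the first statement.

There are at most $n|J|$ balls, so claws can be enumerated. Balanced $0,1$ matrices can be recognized in polynomial time [8]. For fixed $p$, all odd cycles of length less than $2p$ can also be enumerated. ∎

Each ball $B$ defines a split $\{B,F\setminus B\}$ of $F$. Following Bandelt and Dress [4], a family of splits is *weakly compatible* if there are no four elements on which it induces all three partitions into two pairs.

**Corollary 11.** *The matrix $d$ is $2$-exact if and only if the splits defined by its balls are weakly compatible.*

*Proof.* Choosing one pair from each of the three partitions of four elements gives either a star or a triangle that avoids the fourth element. These configurations are exactly the $2$-obstructions. ∎

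*Remark 12.* Suppose that some assignments are forbidden, and give them a common finite cost larger than all the others. If the resulting matrix is $p$-exact, then the relaxation with these assignments forbidden has an integral optimum whenever it is feasible. Indeed, a feasible $y$ has sum at least one on each client's set of allowed facilities, so a rounding of $y$ meets this set with probability one. We do not claim the converse in this setting.

## 4. Claw-free matrices

When there is no claw, the same argument shows that long obstructions cause only a small error. Recall that $\Delta$ is the sum, over the clients, of the difference between the largest and the smallest assignment cost.

**Theorem 13.** *Suppose that $d$ has no claw and that its shortest $p$-obstruction has length $g$. Then, for every $f$, the optimal value of the $p$-median problem exceeds that of its relaxation by at most*
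$$\frac{\Delta}{2+\sqrt{2g-2}} .$$

*Proof.* Let $y$ be a basic optimal solution of (5). Take $p$-sets $S_1,\dots,S_q$ with average $y$ that, for this $q$, maximize
$$\sum_{k}\ \sum_{B:\,B\cap S_k\ne\emptyset}w(B).$$

Fix two of the sets and apply Lemma 9 with $\mathcal A=\mathcal B$. Let $D$ be the total weight of the balls that miss one of the two sets and have at least two elements in the other. These are the active balls that meet only one of the sets. Let $M$ be the total weight of the balls that meet each of the two sets exactly once. By maximality, for every selection in Lemma 9(b), $D$ is at most the weight of the active balls whose trace is selected. We use two selections.

First, select in each odd cycle an edge with both ends in the same set. All active balls with these traces are counted in $D$, so no other ball is. It follows that a ball missed by one of $S_1,\dots,S_q$ has at most two elements in each of them.

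Second, select in each odd cycle an edge whose active balls have the least total weight. An active ball with a two-element trace is counted in $D$ or in $M$, and each odd cycle has at least $g$ edges. Thus $D\le(D+M)/g$, that is,

$$(8)\qquad (g-1)D\le M .$$

For a ball $B$, let $\pi_0,\pi_1,\pi_2$ be the fractions of the sets $S_k$ that meet it in zero, one, and at least two elements. Averaging (8) over all $q^2$ ordered pairs of sets gives

$$(9)\qquad (2g-2)\sum_B w(B)\,\pi_0\pi_2\le\sum_B w(B)\,\pi_1^2 .$$

Put $\delta(B)=\pi_0-(1-y(B))^+$. If $\pi_0=0$, then $\delta(B)=0$. Otherwise $y(B)=\pi_1+2\pi_2=1-\pi_0+\pi_2$. In both cases $\delta(B)=\min\{\pi_0,\pi_2\}$. Hence $\delta(B)^2\le\pi_0\pi_2$ and $0\le\pi_1\le1-2\delta(B)$. From (9) we get
$$\sum_B w(B)\,h(\delta(B))\le0,\qquad\text{where }\ h(t)=(2g-2)t^2-(1-2t)^2 .$$

Since $g\ge3$, the function $h$ is convex. So the mean $\bar\delta=\sum_B w(B)\delta(B)/\Delta$ satisfies $h(\bar\delta)\le0$. As $0\le\bar\delta\le\frac12$, this yields $\bar\delta\le1/(2+\sqrt{2g-2})$. Finally, the average cost of $S_1,\dots,S_q$ exceeds the value of the relaxation by exactly $\bar\delta\Delta$. ∎

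We do not know whether the rate $1/\sqrt g$ is best possible. The gap can be as large as $\Delta/(2g)$. To see this, take an odd cycle of $g$ two-element balls of weight one, together with one further facility $z$. Let $p=(g+1)/2$, let $f(z)=-1$, and let $f=0$ elsewhere. In (5), the point $y\equiv\frac12$ has value $-\frac12$, while every $p$-set has nonnegative value.

## 5. Lines and circles

We first check that the known circular case is covered by Theorem 2.

**Lemma 14.** *If $F$ has a cyclic order in which every ball is an interval, then $d$ is $p$-exact for all $p$.*

*Proof.* Among any four facilities, an interval cannot contain two opposite ones and miss the other two. So there is no claw.

The balls avoiding a facility $z$ are intervals of a linear order. Suppose that they contain an odd cycle, and consider its first facility in this order. The ball joining this facility to the farther of its two neighbors on the cycle also contains the nearer one, a contradiction. Now apply Corollary 10. ∎

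There are matrices that are exact for all $p$ and are neither balanced nor circular. Let $F=\{1,\dots,6\}$. For each edge of the cycle $1,2,3,4,5$, take a client with cost one at the two ends of the edge and cost zero elsewhere. A claw would require three of these edges to form a triangle, and each facility is missed by at most two balls. So Corollary 10 applies. However, the complements of $\{1,2\}$, $\{3,4\}$ and $\{4,5\}$ form an odd cycle on the facilities $1,3,5$. Moreover, no cyclic order of the six facilities makes all five edges consecutive pairs.

For the two most common kinds of distances, lines and circles are the only cases that are always exact. The first statement is a metric counterpart of the results of [1, 2] on bidirected graphs, for a single value of $p$.

**Corollary 15.** *Let $G$ be a connected simple graph with $n$ nodes, each of which is both a facility and a client, and let $2\le p\le n-2$. The shortest-path distances of $G$ are $p$-exact for all positive edge lengths if and only if $G$ is a path or a cycle.*

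*Proof.* Paths and cycles satisfy the hypothesis of Lemma 14. In any other connected graph, some node $c$ has three neighbors $a_1,a_2,a_3$. Give length one to the three edges $ca_k$ and length two to all other edges. Then each $\{c,a_k\}$ is a ball of the client $a_k$. These balls form a claw with $n-4\ge p-2$ outside facilities. ∎

**Corollary 16.** *Let $F$ be a set of $n$ points of a Euclidean space, and let $2\le p\le n-2$. Let $d(i,j)$ be a strictly increasing function of the distance between $i$ and $j$. Then $d$ is $p$-exact for every finite set of client points if and only if $F$ lies on a line or on a circle.*

*Proof.* A Euclidean ball meets a line or a circle in a connected set, so sufficiency follows from Lemma 14.

Suppose that $F$ lies on neither, and consider the Delaunay subdivision of $F$ in its affine hull. For each edge of this subdivision, there is a closed Euclidean ball that contains the two ends of the edge and no other point of $F$.

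If the affine hull has dimension at least three, then every vertex of the subdivision has degree at least three. If it has dimension two, then there are at least two cells, because $F$ is not on a circle. An end of an edge shared by two cells has degree at least three.

In either case we find three edges with a common end. Place a client at the center of each of the three corresponding Euclidean balls. This gives a claw with $n-4\ge p-2$ outside facilities, so $d$ is not $p$-exact by Theorem 2. ∎
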